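# A Weyl Law for Sparse Events in Monotonic Trending and Nonnegative Deconvolution

Claude

*Autonomous unpublished manuscript*

***Abstract*— Least squares estimates of a nonnegative input to a smoothing linear system come out sparse even when the true input is dense. This paper finds how sparse they are. The input lives on a fine grid in $d$ dimensions, the frequency response decays with a real order $r>d/2$, the noise is white Gaussian of level $\varepsilon\to0$, and the linear penalty is small or absent. For any finite input measure, the estimate has $(\kappa\int a^\gamma+o(1))\varepsilon^{-\gamma}$ nonzero entries. Here $\gamma=2d/(2r+d)$, $a$ is the density of the absolutely continuous part of the input, and $\kappa$ depends only on the leading high-frequency term of the response. Unless $a=0$, the entries are spread in proportion to $a^\gamma$, and the squared output error is asymptotic to $(1-\frac d{2r})\varepsilon^2$ times their number. The count and error laws also hold for monotonic trending of any integer order with one process noise channel, including convex regression. For a class of infinitely smooth kernels, with no penalty and an input density bounded below, the count is asymptotic to the number of singular values above $\varepsilon$.**

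## I. INTRODUCTION

This paper studies the estimation of a nonnegative input from the noisy output of a linear system. The input can be the increment of damage in a machine, the second difference of a convex trend, or the brightness of a blurred image. In each case the estimate solves a Quadratic Programming (QP) problem, and most of its entries are zero. We call the nonzero entries *events*.

Gorinevsky [11] formulated such a QP for a monotonic random walk and asked why its solution has so few jumps and inflection points. His analysis assumes that the true input is sparse and argues that the QP recovers it. Sparse recovery theory for nonnegative signals [8], [9], [20] starts from the same assumption. However, the estimate is also sparse for a smooth trend, and for a sample of the monotonic random walk itself. In imaging this is known as the night-sky effect. Pouchol and Verdier [18] give conditions under which such estimates must be singular measures. One would like to know how many events appear, where they fall, and what they say about the accuracy of the estimate.

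Exact answers are available for first-order trending, or isotonic regression. Meyer and Woodroofe [15] identified the number of fitted levels with the degrees of freedom and bounded its mean by a multiple of $N^{1/3}$ for $N$ samples. Groeneboom [12] found the intensity and fluctuations of the jumps in the limiting problem for a smooth trend. He also related the intensity to the mean square error. Durot [10] obtained asymptotics of the integrated error. This work rests on the concave majorant representation, which is special to the first order and one dimension.

For higher orders there are local limit results [1], [13], global risk bounds [14], and confidence sets based on the number of fitted pieces, with radii accurate up to constants and logarithms [2]. For general kernels there are formulas for the degrees of freedom [17]. For Gaussian mixtures there are logarithmic bounds on the number of fitted atoms [16]. We are not aware of published exact asymptotics for the number of events in nonnegative deconvolution of general order and dimension.

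The main contribution is such a law, Theorem 2. It holds in every dimension $d$, for every real order $r>d/2$, and without smoothness of the input. It assumes Gaussian noise, a grid finer than the attainable resolution, and a small penalty. As in Weyl's law for eigenvalues, only the leading symbol of the system matters. As in quantization [4] and random polytope approximation [19], only the absolutely continuous part of the input contributes. When that part is nonzero, counting the events gives the actual error of the estimate to first order. Theorem 3 carries the count and error laws over to the monotonic random walk with one noise channel. Theorem 4 treats a class of infinitely smooth kernels that includes Gaussian blur on an interval.

## II. NONNEGATIVE LEAST SQUARES

Let $\Omega=[0,1)^d$ and $X_N=\Omega\cap N^{-1}\mathbb Z^d$. Vectors indexed by $X_N$ are identified with signed measures. The data are

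$$y=A_Nu^*+\varepsilon g,\qquad u^*\ge0,\tag{1}$$

where $g$ is a standard Gaussian vector. Independent exponential priors on the entries of the input lead to the problem

$$\tfrac12|y-A_Nu|^2+\rho\,\mathbf 1^Tu\to\min,\qquad\text{subject to }u\ge0.\tag{2}$$

As in [11], $\rho\ge0$ is a tuning parameter. Denote the solution by $\hat u$ and its support by $S$. Adjacent points of $S$ count as separate events.

Fix $r>d/2$ and an even Lipschitz function $p$ on $\mathbb R^d$ that is homogeneous of degree one and positive away from zero. The basic case is $p(\xi)=|\xi|$. Put

$$\|\nu\|_s^2=\frac1{(2\pi)^d}\int|\mathcal F\nu(\xi)|^2s(\xi)\,d\xi,\qquad s_M(\xi)=(M+p(\xi))^{-2r},\tag{3}$$

where $\mathcal F$ is the Fourier transform and $M\ge0$. Define

$$\gamma=\frac{2d}{2r+d}<1,\qquad T=\varepsilon^{-\gamma/d}.\tag{4}$$

The length $1/T$ will be the resolution of the estimate. All limits are taken as $N\to\infty$, with $\varepsilon\to0$ and $T/N\to0$. Constants $c,C>0$ may change from line to line.

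The first assumption says that the gain of the system is $p(\xi)^{-r}$ at frequencies of order $T$, and is comparable to $s_1^{1/2}$ elsewhere.

*Assumption A:* For every $K>1$ there is $C_0\ge K$ such that, for every $J>1$ and all large $N$,

$$\|\nu\|^2_{s_1/q}\le|A_N\nu|^2\le\|\nu\|^2_{qs_1}\qquad\text{for all }\nu\in\mathbb R^{X_N}.\tag{5}$$

Here $q(\xi)=K$ for $T/J\le|\xi|\le JT$, and $q(\xi)=C_0$ otherwise.

In particular $A_N$ is injective, so $\hat u$ is unique.

*Assumption B:* The total mass $\mathbf 1^Tu^*$ is bounded. For almost every $x\in\Omega$, the measures $E\mapsto T^du^*(x+E/T)$ converge vaguely to $a(x)$ times Lebesgue measure.

By Fatou's lemma, $a$ is integrable. Let $\mu\ge0$ be any finite measure on $\Omega$, and let $u^*$ assign to each grid point the mass of its cell. Lebesgue's differentiation theorem then gives Assumption B, with $a$ the density of the absolutely continuous part of $\mu$.

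*Systems that satisfy Assumption A*

Let $\mathcal H$ be the Sobolev space with norm $\|\cdot\|_{s_1}$, and let $\mathcal H_\Omega$ consist of its elements supported in $\bar\Omega$. Suppose $A_N$ is the restriction of a fixed injective operator $A$ from $\mathcal H_\Omega$ to a Hilbert space, with $A^*A=I+\mathcal K$ and $\mathcal K$ compact. White noise projected on the range of $A_N$ gives (1).

Extend $\mathcal K$ by zero on the orthogonal complement of $\mathcal H_\Omega$. Then $c\le I+\mathcal K\le C$. If $P_R$ projects on the frequencies $|\xi|\le R$, then $\|\mathcal K-P_R\mathcal KP_R\|\le\delta$ for large $R$. Hence

$$cP_R+(I-P_R)-\delta\le I+\mathcal K\le CP_R+(I-P_R)+\delta,$$

which gives (5). Two classes of systems have this form.

1) *Convolution on $\mathbb R^d$* with a kernel $k$ such that $\mathcal Fk$ is bounded and $|\mathcal Fk|\sim p^{-r}$ at infinity. The multiplier $|\mathcal Fk|^2/s_1-1$ is bounded and vanishes at infinity, so it defines a compact form on $\mathcal H_\Omega$. The operator is injective because $\mathcal F\nu$ is analytic.

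2) *A causal system* with impulse response $t^{r-1}\phi(t)/\Gamma(r)$, where $\phi$ is smooth and $\phi(0)=1$, observed on $[0,t_1]$ with $t_1>1$. Cutting the response off smoothly beyond $t_1$ gives a kernel of the first class. The unobserved output after $t_1$ depends on the input through a smooth kernel, so it is a compact term. Injectivity follows from Titchmarsh's convolution theorem.

The second class contains fractional integrators of order $r>1/2$. After the gain is normalized, it also contains every continuous-time single-input single-output state-space system of relative degree $r\ge1$ with known initial state.

## III. MONOTONIC TRENDING

Consider a chain of $r$ discrete integrators driven by one nonnegative input. Its output $\theta$ has a nonnegative forward difference $\Delta^r\theta$. The data are

$$y(t)=\theta^*(t)+\sigma g(t),\qquad t=0,\dots,N-1.\tag{6}$$

With a free initial state, the estimate $\hat\theta$ solves

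$$\frac12\sum_{t=0}^{N-1}(y(t)-\theta(t))^2+\rho\sum_{t=0}^{N-r-1}\Delta^r\theta(t)\to\min,\qquad\text{subject to }\Delta^r\theta\ge0.\tag{7}$$

The event set is $S=\{t:\Delta^r\hat\theta(t)>0\}$. For $\rho=0$, the cases $r=1$ and $r=2$ are isotonic and convex regression. For $r=2$, (7) is the QP of [11] with the intercept noise switched off and no prior on the initial state. The version with both noise channels active is not treated here.

To match Section II, put $d=1$, $\varepsilon=\sigma/\sqrt N$ and $u^*(t/N)=N^{r-1}\Delta^r\theta^*(t)$. Inputs near the ends of the record are weakly observed, so (7) will need an extra boundary estimate.

## IV. ANALYSIS OF SPARSITY

The support $S$ depends on the data discontinuously. We therefore study the optimal value of the QP first and recover the count by differentiation. The use of such Gaussian variational values to describe a least squares error follows [6].

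*The optimal value*

The normalized deviation $\nu=(u-u^*)/\varepsilon$ ranges over $\mathcal T_N=\{\nu\in\mathbb R^{X_N}:\nu\ge-u^*/\varepsilon\}$. For a function $v$, which acts as a local noise level, define

$$\Psi_N(v)=\mathbb E\max_{\nu\in\mathcal T_N}\Big[\langle g,A_N(v\nu)\rangle-\tfrac12|A_N\nu|^2\Big].\tag{8}$$

*Theorem 1:* There is $\psi\in(0,\infty)$, depending only on $d,r,p$, such that under Assumptions A and B, for every smooth positive $v$ on $\bar\Omega$,

$$T^{-d}\Psi_N(v)\to\psi\int_\Omega v^{2-\gamma}a^\gamma\,dx.\tag{9}$$

The proof is in Appendix A.

*Counting the events*

*Theorem 2:* Let Assumptions A and B hold, let $\rho=o(\varepsilon T^{d/2})$, and put $\kappa=(2-\gamma)\psi$. For every continuous $w$ on $\bar\Omega$, the following limits hold in mean square:

$$\varepsilon^{\gamma}\sum_{x\in S}w(x)\to\kappa\int_\Omega w\,a^\gamma\,dx,\tag{10}$$

$$\varepsilon^{\gamma-2}|A_N(\hat u-u^*)|^2\to\Big(1-\frac d{2r}\Big)\kappa\int_\Omega a^\gamma\,dx.\tag{11}$$

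In particular, if $a$ is not zero almost everywhere, then

$$\frac{|A_N(\hat u-u^*)|^2}{\varepsilon^2|S|}\to1-\frac d{2r}\qquad\text{in probability.}\tag{12}$$

*Proof.* By uniform approximation we may take $w$ smooth. Multiplication by a smooth function is bounded on $\mathcal H_\Omega$, and so is the total mass functional. Hence (5) gives $|A_N(w\nu)|\le C|A_N\nu|$. It also gives $(\rho/\varepsilon)\mathbf 1^T\nu=\langle z,A_N\nu\rangle$ for a deterministic vector $z$ with $|z|^2=o(T^d)$. For small $|t|$ put

$$Y(t)=\max_{\nu\in\mathcal T_N}\Big[\langle g,A_N((1+tw)\nu)\rangle-\langle z,A_N\nu\rangle-\tfrac12|A_N\nu|^2\Big].$$

Let $\nu_t$ be the maximizer. Then $\nu_0=(\hat u-u^*)/\varepsilon$. Write $h=A_N\nu_0$.

First, we find the limit of $Y(t)$. We have $2|\langle z,A_N\nu\rangle|\le\delta|A_N\nu|^2+|z|^2/\delta$. Changing the quadratic term in (8) by a factor $1\pm\delta$ changes its value by a factor $1+O(\delta)$, by rule (R2) of Appendix A. Theorem 1 therefore gives

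$$T^{-d}\,\mathbb EY(t)\to\psi\int(1+tw)^{2-\gamma}a^\gamma.\tag{13}$$

Comparing $\nu_t$ with its multiples by numbers in $[0,1]$ shows that $|A_N\nu_t|^2\le2Y(t)$. The gradient of $Y(t)$ in $g$ is $A_N((1+tw)\nu_t)$. The Gaussian Poincaré inequality gives $\operatorname{Var}Y(t)\le C\,\mathbb EY(t)=O(T^d)$. Thus $T^{-d}Y(t)$ converges in mean square to the limit in (13).

Second, $Y$ is convex in $t$, and $\langle g,A_N(w\nu_0)\rangle$ is a subgradient at zero. It lies between the left and right difference quotients. The limit in (13) is differentiable, so

$$T^{-d}\langle g,A_N(w\nu_0)\rangle\to(2-\gamma)\psi\int wa^\gamma\tag{14}$$

in mean square. Take $w=1$ and use $|h|^2=2\langle g,h\rangle-2\langle z,h\rangle-2Y(0)$. Since $\mathbb E\langle z,h\rangle^2=o(T^{2d})$, we get $T^{-d}|h|^2\to2(1-\gamma)\psi\int a^\gamma$. This is (11), because $2(1-\gamma)/(2-\gamma)=1-d/(2r)$.

Third, consider the Lipschitz map $\Phi(g)=A_N(w\nu_0)$. The sets of $g$ with a given support $S$ are polyhedral, so $S$ is locally constant almost everywhere. There $\hat u_S=(A_S^TA_S)^{-1}(A_S^Ty-\rho\mathbf 1)$, where $A_S$ consists of the columns indexed by $S$. Hence

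$$\nabla\Phi=A_S\operatorname{diag}(w_S)(A_S^TA_S)^{-1}A_S^T,\qquad\operatorname{tr}\nabla\Phi=\sum_Sw,\qquad\operatorname{tr}(\nabla\Phi)^2=\sum_Sw^2.$$

For a Lipschitz map, Stein's identities [3] state that $D=\langle g,\Phi\rangle-\operatorname{tr}\nabla\Phi$ satisfies

$$\mathbb ED=0,\qquad\mathbb ED^2=\mathbb E|\Phi|^2+\mathbb E\operatorname{tr}(\nabla\Phi)^2.$$

The first identity with $w=1$ gives $\mathbb E|S|=O(T^d)$. The second then gives $\mathbb ED^2=O(T^d)$ for every smooth $w$. Now (10) follows from (14). Q.E.D.

We have no closed form for $\kappa$ in general, but (12) involves neither $\kappa$ nor $a$. If $a\ne0$, consider the ball around $A_N\hat u$ with squared radius $(1+\delta)(1-\frac d{2r})\varepsilon^2|S|$. It contains the true output with probability tending to one for every $\delta>0$, and tending to zero for every $\delta<0$.

Atoms and other singular parts of a fixed input $\mu$ do not enter (10) or (11). The count and the error have smaller order exactly when $\mu$ is purely singular.

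*The monotonic random walk*

*Theorem 3:* Consider (6)–(7) with a fixed integer $r\ge1$, fixed $\sigma>0$ and fixed $\rho\ge0$. Suppose that $u^*\ge0$ satisfies Assumption B and that

$$\lim_{\delta\to0}\limsup_N u^*([0,\delta]\cup[1-\delta,1])=0.\tag{15}$$

Let $T=(N/\sigma^2)^{1/(2r+1)}$, and let $\kappa$ correspond to $d=1$ and $p(\xi)=|\xi|$. Then, in mean square,

$$\frac{|S|}T\to\kappa\int_0^1a^{2/(2r+1)},\qquad\frac{|\hat\theta-\theta^*|^2}{\sigma^2T}\to\Big(1-\frac1{2r}\Big)\kappa\int_0^1a^{2/(2r+1)}.$$

The proof is in Appendix B. The assumptions hold for $\theta^*(t)=f(t/N)$ whenever $f$ is an $r$-fold integral of a finite measure $\mu\ge0$ on $(0,1)$. Indeed, away from the ends, $u^*$ is obtained by moving the mass of $\mu$ by at most $r/N$.

They also hold almost surely, with $a=1$, when the $\Delta^r\theta^*(t)$ are independent exponential variables of mean $N^{-r}$. This follows from fourth moments, the Borel–Cantelli lemma and Fubini's theorem. Such a random walk has an event at every step, while its estimate has about $\kappa T$ events.

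*Infinitely smooth kernels*

The constant becomes explicit in the case that corresponds to $r=\infty$. Suppose $A_N^TA_N$ is nonsingular and is the restriction to $X_N$ of a fixed positive semidefinite $C^\infty$ kernel $G(x,x')>0$ on $\bar\Omega^2$. Let $\sigma_k^2>0$ and $e_k$ be its eigenvalues and orthonormal eigenfunctions in $L^2(\Omega)$. Put $n(\varepsilon)=\#\{k:\sigma_k>\varepsilon\}$.

*Theorem 4:* Suppose that $n(\varepsilon)\to\infty$ and that $n(\varepsilon)$ is a regularly varying function of $\log(1/\varepsilon)$. Let $\rho=0$ and $N\ge1/\varepsilon$. Let $u^*$ have bounded total mass and entries at least $cN^{-d}$. Then $|S|/n(\varepsilon)$ and $|A_N(\hat u-u^*)|^2/(\varepsilon^2n(\varepsilon))$ both tend to one in mean square.

*Proof.* It suffices to show that $\Psi_N(v)/n(\varepsilon)\to v^2/2$ for constant $v>0$. The proof of Theorem 2 with $w=1$ then applies. By Mercer's theorem, $|A_N\nu|^2=\sum\sigma_k^2\langle e_k,\nu\rangle^2$. Every $C^m$ norm of $e_k$ is $O(\sigma_k^{-2})$. Interpolation with its $L^2$ norm gives $|e_k|_\infty=O(\sigma_k^{-\delta'})$ for every $\delta'>0$. Fix a small $\delta>0$.

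For the upper bound, assign a fraction $1-\delta$ of the quadratic term to the modes with $\sigma_k>\varepsilon^{1+\delta}$. They contribute at most $v^2n(\varepsilon^{1+\delta})/(2-2\delta)$. Since $n$ grows at most polylogarithmically, the field $\sum\sigma_kg_ke_k$ formed by the other modes has a supremum of order $\varepsilon$ in $L^2$. Pairing $\nu\in\mathcal T_N$ with $G(0,\cdot)\ge c$ bounds its total variation by $C|A_N\nu|+C/\varepsilon$. These modes and the remaining quadratic term therefore contribute $O(1)$.

For the lower bound, let $f_t=\sum t_ke_k/\sigma_k$, summed over $\sigma_k>\varepsilon^{1-\delta}$. Its norm in the form $G$ is $|t|$, and $|f_t|_\infty\le\varepsilon^{-1+\delta/2}|t|$ for small $\varepsilon$. Moving the mass of $f_t$ in each cell to the grid changes that norm by at most $C|f_t|_\infty/N=o(|t|)$. For fixed $R$ and $\max|t_k|\le R$, the resulting vector eventually lies in $\mathcal T_N$. Rule (R1) of Appendix A gives

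$$\Psi_N(v)\ge(1-o(1))\,n(\varepsilon^{1-\delta})\,\mathbb E\max_{|t|\le R}(vg_1t-t^2/2).$$

Let $R\to\infty$ and $\delta\to0$. Q.E.D.

For Gaussian blur of an input on an interval, $\log\sigma_k^2\sim-k\log k$ [21]. Under the conditions of Theorem 4, the number of events is then asymptotic to $2\log(1/\varepsilon)/\log\log(1/\varepsilon)$.

## APPENDIX A: PROOF OF THEOREM 1

We bound $\Psi_N$ from above and below by sums of the same local value over blocks. This adapts the bracketing used for Weyl's law and the IMS localization of [7]. It applies here because multiplication by a nonnegative cutoff preserves nonnegativity of the input.

*Comparison rules*

Let $P,Q$ be nonnegative quadratic forms on a linear space, and let $\mathcal G$ be a centered linear Gaussian process with variance $P$. Define

$$\Psi(P,Q;\mathcal T)=\mathbb E\sup_{\nu\in\mathcal T}[\mathcal G(\nu)-Q(\nu)/2],$$

understood as the supremum of this expression over finite subsets of $\mathcal T$. A weight $s$ in place of a form stands for $\|\cdot\|_s^2$.

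(R1) If $P\le\sum P_j$ and $Q\ge\sum Q_j$, then $\Psi(P,Q;\mathcal T)\le\sum\Psi(P_j,Q_j;\mathcal T)$. To see this, add an independent process of variance $\sum P_j-P$, apply Jensen's inequality, and split the supremum.

(R2) A change of variable gives $\Psi(\alpha^2P,\beta Q;\mathcal T)=\alpha^2\beta^{-1}\Psi(P,Q;\beta\alpha^{-1}\mathcal T)$. If $\mathcal T$ is convex and contains zero, it follows that $\Psi(KP,Q/K;\mathcal T)\le K^2\Psi(P,Q;\mathcal T)$ for $K\ge1$.

(R3) Suppose two Gaussian vectors in $\mathbb R^m$ have equal means, and the variances of their corresponding pairwise increments differ by at most $\delta$. Then their expected maxima differ by at most $\sqrt{\delta\log m}$ [5].

Fix $K>1$ and the corresponding $C_0$ from Assumption A. Put $\eta_J(\xi)=\min(C_0,1+|\xi|/J)$. For $J\ge M>0$, each of the weights $s_M$, $\eta_Js_M$, $s_M/\eta_J$ satisfies

$$s(\xi+k)\le(1+C|k|/M)^{2r+1}s(\xi),\tag{16}$$

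where $C$ depends only on $p$. By Minkowski's inequality, for $f\in C_c^\infty$,

$$\|f\nu\|_s\le\|\nu\|_s\int|\mathcal Ff(k)|(1+C|k|/M)^{r+1/2}dk.\tag{17}$$

Write $s^R=s\mathbf 1_{|\xi|\le R}$ and write $|\nu|_1$ for total variation. Let $B$ be the closed unit cube centered at zero. Let $Z_s$ be the stationary Gaussian field for which $\langle Z_s,\nu\rangle$ has variance $\|\nu\|_s^2$.

*Lemma 1:* Let $\chi\in C_c^\infty$, $\chi_j=\chi(\cdot-j)$ and $\sum_{j\in b\mathbb Z^d}\chi_j^2=1$. If $M$ is large enough, then for each of the three weights above and each compactly supported $\nu$,

$$K^{-1}\|\nu\|_s^2\le\sum_j\|\chi_j\nu\|_s^2\le K\|\nu\|_s^2.$$

*Proof.* Let $\Lambda$ be the Fourier multiplier $\sqrt s$. For $\omega\in(2\pi/b)B$, Poisson summation gives

$$f_\omega:=\sum_je^{i\omega\cdot j}\chi_j=b^{-d}\sum_{k\in\omega+(2\pi/b)\mathbb Z^d}\mathcal F\chi(k)e^{ik\cdot x}.$$

By (16), the $L^2$ norm of $\Lambda(e^{ik\cdot x}\nu)-e^{ik\cdot x}\Lambda\nu$ is at most $[(1+C|k|/M)^{r+1/2}-1]\|\nu\|_s$. Hence $\|\Lambda(f_\omega\nu)-f_\omega\Lambda\nu\|_{L^2}\le C\|\nu\|_s/M$. The average over $\omega$ of $\|\Lambda(f_\omega\nu)\|_{L^2}^2$ is $\sum\|\chi_j\nu\|_s^2$. The average of $\|f_\omega\Lambda\nu\|_{L^2}^2$ is $\|\nu\|_s^2$. Apply the triangle inequality. Q.E.D.

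*Lemma 2:* If the measures in $\mathcal T$ are supported in one cube of side $L\ge1/M$, then $\Psi(s_M^R,\delta s_M;\mathcal T)\le C(LR)^d/\delta$. The constant depends only on $d,r,p$.

*Proof.* Let $Z=Z_{s_M^R}$, and let $\zeta$ be a cutoff at scale $L$ equal to one on the cube. Then $\langle Z,\nu\rangle\le\|\zeta Z\|_{1/s_M}\|\nu\|_{s_M}$. The value is thus at most $\mathbb E\|\zeta Z\|^2_{1/s_M}/(2\delta)$. By (16),

$$\mathbb E\|\zeta Z\|_{1/s_M}^2=C\int_{|\xi|\le R}\int|\mathcal F\zeta(k)|^2\frac{s_M(\xi)}{s_M(\xi+k)}\,dk\,d\xi\le CR^dL^d.$$

Q.E.D.

*The local value*

Fix $M\ge1$. For a finite measure $m\ge0$ on $B$, let $\mathcal T(m)$ be the set of signed measures $\nu\ge-m$ on $B$. Put

$$U(m)=\Psi(s_M,s_M;\mathcal T(m)),\qquad U_J(m)=\Psi(\eta_Js_M,s_M/\eta_J;\mathcal T(m)),\qquad F(\lambda)=U(\lambda\,dx).$$

The function $F$ is nondecreasing. Replacing $\nu$ by $\nu/K$ shows that $F(\lambda/K)\ge F(\lambda)/K$.

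*Lemma 3:* The following hold, with constants that may depend on $M$ and $C_0$.

1) For each $\delta>0$, $U_J(m)\le C_\delta+\delta|m|_1$, uniformly in $J$.
2) If $J_n\to\infty$ and $m_n\to m$ weakly, then $\limsup U_{J_n}(m_n)\le U(m)<\infty$.
3) For each $c>0$, adding the constraint $\|\nu\|_{s_M}\le c\lambda$ lowers $F(\lambda)$ by at most a constant independent of $\lambda$.
4) $\liminf_{\lambda\to\infty}\lambda^{-\gamma}F(\lambda)>0$.

*Proof.* Write $\|\cdot\|=\|\cdot\|_{s_M}$. Pairing $\nu\in\mathcal T(m)$ with a cutoff equal to one on $B$ gives $|\nu|_1\le C\|\nu\|+2|m|_1$. For any continuous $Z$, with $|Z|_\infty$ its supremum norm on $B$, this implies

$$\langle Z,\nu\rangle-\delta\|\nu\|^2/2\le C|Z|_\infty^2/\delta+2|m|_1|Z|_\infty.\tag{18}$$

Fix $0<\beta<\min(1,r-d/2)$. For $0\le f\le Cs_M$ put $I_f=\int f(1+|\xi|)^{2\beta}d\xi<\infty$. The increments of $Z_f$ have variance at most $CI_f|x-x'|^{2\beta}$. Dudley's bound gives a continuous version with $\mathbb E|Z_f|_\infty^4\le CI_f^2$. In particular $U(m)<\infty$. If $f\to0$ pointwise under the bound $Cs_M$, then $I_f\to0$.

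For 1), rules (R1) and (R2) give $U_J\le C_0^2U$. Split the noise weight $s_M$ at $|\xi|=R$, and assign half of the quadratic term to each part. Apply Lemma 2 to the low frequencies and (18) to the high ones. Then take $R$ large.

For 2), let $f_n=(\eta_{J_n}-1)s_M$, which tends to zero pointwise. The noise is the sum of independent fields $Z_{s_M}$ and $Z_{f_n}$. By (18), the second field costs $\delta\|\nu\|^2/2$ plus a term of mean $o(1)$. Also $s_M/\eta_{J_n}\ge s_M-f_n$, and

$$\|\nu\|_{f_n}^2\le o(1)|\nu|_1^2\le o(1)(1+\|\nu\|^2).$$

Finally, $\mathcal T(m_n)=\mathcal T(m)+m-m_n$, and $\|m-m_n\|\to0$ by dominated convergence. So the upper limit is at most $\Psi(s_M,(1-2\delta)s_M;\mathcal T(m))$. Use (R2) and let $\delta\to0$.

For 3), let $X$ be the supremum whose mean is $F(\lambda)$. Replacing any $\nu$ by its best multiple $t\nu$, $0\le t\le1$, ensures that $\|\nu\|^2\le2X$. The constraint therefore matters only if $X>c^2\lambda^2/2$. The expected loss is at most $2\mathbb EX^2/(c\lambda)^2$, and $\mathbb EX^2\le C(1+\lambda^2)$ by (18). This settles $\lambda\ge1$. For $\lambda<1$ the loss is at most $F(1)$.

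For 4), take an integer $n\ge r$ and a nonzero $\phi=(\nabla^2)^n\phi_0$, with $\phi_0\in C_c^\infty(\operatorname{int}B)$ and $|\phi|\le1$. Put $L=\lfloor\lambda^{\gamma/d}\rfloor$ and divide $B$ into $L^d$ cubes with centers $x_j$. The functions

$$\nu_t=L^{r+d/2}\sum_jt_j\phi(L(x-x_j)),\qquad|t_j|\le1,$$

lie in $\mathcal T(\lambda\,dx)$. Since the supports are disjoint, $\int|\mathcal F\nu_t|^2|\xi/L|^{2k}d\xi=C_kL^{2r}|t|^2$ for $k=-2n,0,1$. Markov's and Hölder's inequalities give $c|t|^2\le\|\nu_t\|^2\le C|t|^2$. By (R1),

$$F(\lambda)\ge L^d\,\mathbb E\max_{|t|\le1}(\sqrt c\,g_1t-Ct^2/2),$$

and this expectation is positive. Q.E.D.

*Choice of blocks*

Choose $b\in(K^{-1/d},1)$ and $\chi\ge0$ as in Lemma 1, supported inside $B$. Choose also $b'\in(1,K^{1/d})$ and a corresponding $\chi'$ equal to one on an open cube $B'\supset B$. Fix $M\ge1$ so that Lemma 1 holds for both. This choice does not depend on the system. Extend $v$ to a smooth positive function on $\mathbb R^d$.

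Fix $\lambda>0$ and put $\ell=\lambda^{\gamma/d}/T$, so that $\ell\to0$. Push all measures forward by $x\mapsto x/\ell$ and multiply them by $\ell^{r-d/2}$. Let $Q(\nu)$ denote $|A_N\nu|^2$ in the new units. Then:

- The weight $s_1$ in (5) becomes $s_\ell$, and the band on which $q=K$ becomes an arbitrary fixed annulus.
- The measure $u^*/\varepsilon$ becomes a measure $m_N$ of total mass $O(\lambda\ell^{-d})$.
- For almost every $x$, $m_N(x/\ell+\cdot)$ converges vaguely to $\lambda a(x)$ times Lebesgue measure.

In products with rescaled measures, $v$ means $v(\ell\,\cdot)$. With $I(\lambda)=\int_\Omega v^2F(\lambda a/v)\,dx$, we will prove

$$K^{-9}I(\lambda)-C\le\liminf\ell^d\Psi_N(v)\le\limsup\ell^d\Psi_N(v)\le K^9I(\lambda)+C,\tag{19}$$

where $C$ does not depend on $\lambda$.

*Upper bound*

Choose $R$ so that $s_0\le Ks_M$ for $|\xi|>R$. For each $J\ge M$, a wide enough annulus gives, for large $N$,

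$$qs_\ell\le C_0s_\ell^R+K^2\eta_Js_M,\qquad s_\ell/q\ge K^{-1}s_M/\eta_J.$$

Inside the inner boundary of the annulus, the second inequality holds because $s_\ell/s_M$ is large. By a diagonal choice we may take $J=J_N\to\infty$.

Put $v_j=v(\ell j)$. By (17), $\|\chi_j(v-v_j)\nu\|_{\eta_Js_M}\le C\ell\|\chi_j\nu\|_{\eta_Js_M}$. Applying (17) in the original units gives $\|v\nu\|_{s_\ell}^2\le CQ(\nu)$. Together with (5) and Lemma 1, these give, for large $N$,

$$Q(v\nu)\le C_0\|v\nu\|^2_{s_\ell^R}+K^4\sum_jv_j^2\|\chi_j\nu\|^2_{\eta_Js_M},$$

$$Q(\nu)\ge c\|v\nu\|^2_{s_\ell}+K^{-4}\sum_j\|\chi_j\nu\|^2_{s_M/\eta_J}.$$

The sums run over the blocks $j+B$ that meet $\Omega/\ell$. The constraint $\nu\ge-m_N$ implies $\chi_j\nu\ge-\chi_jm_N$. Rules (R1), (R2) and Lemma 2, with $\ell$ in place of $M$, now give

$$\Psi_N(v)\le C\ell^{-d}+K^8\sum_jv_j^2\,U_J(\chi_jm_N/v_j),\tag{20}$$

where each block is translated to $B$.

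Regard the summands as a function that is constant on the cells $\ell(j+bB)$. These functions are uniformly integrable, by part 1 of Lemma 3 and the bound on the mass of $m_N$. By part 2 and $\chi\le1$, their upper limit is at most $v^2F(\lambda a/v)$ almost everywhere in $\Omega$. The part of the cells outside $\Omega$ has vanishing volume. The reverse Fatou lemma and $b^{-d}\le K$ give the upper bound in (19).

*Lower bound*

We assemble feasible deviations from separated blocks. The system amplifies low frequencies, so these must first be filtered out.

Take an integer $n\ge r+1$ and an even probability density $\phi\in C_c^\infty$ with $\mathcal F\phi\ge0$. Let $H$ be the multiplier $H(\xi)=(1-\mathcal F\phi(\tau\xi))^n$. Then $0\le H\le1$, $H=O(|\tau\xi|^{2n})$, and $H\to1$ at infinity. Also $H\nu=\nu-k*\nu$ with $k\in C_c^\infty$. Fix $\tau$ small and then $R$ large so that $B+\operatorname{supp}k\subset B'$ and

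$$H^2s_0\le Ks_M,\qquad s_M\le KH^2s_0+s_M^R.\tag{21}$$

All moments of $H\nu$ of order less than $n$ vanish, and $|k*\nu|\le C\|\nu\|_{s_M}$ pointwise.

For every $t>0$ there is a finite set $\mathcal S_t\subset C_c^\infty(B')$ such that, for $\nu\in\mathcal S_t$, $H\nu$ is supported in $B'$ and exceeds $-t$, and

$$\Psi(K^{-3}s_M,K^3s_M;\mathcal S_t)\ge K^{-7}F(t)-C.\tag{22}$$

To obtain it, start from the measures in $\mathcal T((t/K)dx)$ with $\|\nu\|_{s_M}\le ct$. Here $c$ is so small that $|k*\nu|<t(1-1/K)$. Apply (R2) and part 3 of Lemma 3. Then pass to a nearly optimal finite subset and convolve it with a narrow smooth probability density. The constant $C$ is independent of $t$.

Let $E\subset\Omega$ be a set on which $a$ lies between two positive constants and the convergence in Assumption B is uniform. Let $t(x)$ be a simple function on $E$ with $0<t\le\lambda a/v$. For each $j\in b'\mathbb Z^d$ whose cell $\ell(j+b'B)$ meets $E$, choose a point $x_j$ of the intersection at which $t$ is largest. Write $t_j,a_j,v_j$ for the values at $x_j$.

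Let $\mathcal S$ be the product of the sets $\mathcal S_{t_j}$, each translated to $j$. Then $\log|\mathcal S|=O(\ell^{-d})$. For $(\nu_j)\in\mathcal S$ put

$$V_1=\sum v_j\nu_j,\qquad V_2=\sum v_j^2\nu_j,\qquad W_j=(v_jH\nu_j+\zeta_j\Pi_j)\frac{m_N}{\lambda a_j},\qquad W=\sum W_j.$$

Here $\zeta_j$ is the translate to $j$ of a fixed nonzero bump $\zeta\ge0$ supported in $B'$. The polynomial $\Pi_j$ has degree less than $n$ and is chosen so that the moments of $W_j$ of order less than $n$ vanish.

The measures $m_N(j+\cdot)/(\lambda a_j)$ converge vaguely to Lebesgue measure, uniformly in $j$. The matrix of the linear system for $\Pi_j$ therefore has a nonsingular limit, and its right side tends to zero. So $\Pi_j$ exists for large $N$, and $\zeta_j\Pi_j\to0$ uniformly. Thus $W_j\ge-m_N$. The $W_j$ are grid measures with disjoint supports, so $W$ is feasible.

We claim that, uniformly on $\mathcal S$,

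$$\|W-HV_1\|_{s_\ell}^2+\|vW-HV_2\|_{s_\ell}^2=o(\ell^{-d}).\tag{23}$$

Either difference is a sum of measures $e_j$ supported in $j+B'$. These have bounded total variation and, after translation, tend weakly to zero uniformly. Taylor expansion of $v$ shows that their moments about $j$ of order $|\alpha|<n$ are $O(\ell^{n-|\alpha|})$.

For $\xi_0\in(2\pi/b')\mathbb Z^d$ put $c_{j\alpha}=\int(x-j)^\alpha e^{-i\xi_0\cdot(x-j)}de_j$. On the cube $\xi_0+(2\pi/b')B$ we have

$$\mathcal Fe_j(\xi)=e^{-ij\cdot\xi}\sum_\alpha\frac{(-i(\xi-\xi_0))^\alpha}{\alpha!}c_{j\alpha}.$$

Minkowski's inequality in $\alpha$ and Parseval's identity in $j$ give

$$\ell^d\Big\|\sum e_j\Big\|^2_{s_\ell}\le C\sum_{\xi_0}\Big(\sum_\alpha\frac{\max_j|c_{j\alpha}|}{\alpha!}\sup_{\rm cube}|(\xi-\xi_0)^\alpha|\,s_\ell(\xi)^{1/2}\Big)^2.$$

Each $\max_j|c_{j\alpha}|$ is at most $C^{1+|\alpha|}$ and tends to zero. For $\xi_0\ne0$ we have $s_\ell\le C|\xi_0|^{-2r}$, which is summable. For $\xi_0=0$ and $|\alpha|\ge n$, the supremum is at most $C^{1+|\alpha|}$. For $\xi_0=0$ and $|\alpha|<n$, the term is $O(\ell)$ because $n\ge r+1$. Dominated convergence proves (23).

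Both $\|V_k\|_{L^2}^2$ and $\|HV_k\|_{s_0}^2$ are $O(\ell^{-d})$. Since $H^2s_0$ tends to zero at the origin and at infinity, frequencies outside a wide annulus contribute an arbitrarily small multiple of $\ell^{-d}$ to the latter. Now apply (23) and Assumption A, this time with its factor arbitrarily close to one. Uniformly over pairs of elements of $\mathcal S$,

$$Q(W)=\|HV_1\|^2_{s_0}+o(\ell^{-d}),\qquad Q(vW-vW')=\|HV_2-HV_2'\|_{s_0}^2+o(\ell^{-d}).$$

Rule (R3) yields

$$\Psi_N(v)\ge\Psi\big(\|HV_2\|_{s_0}^2,\|HV_1\|_{s_0}^2;\mathcal S\big)-o(\ell^{-d}).\tag{24}$$

Put $E_k=\sum v_j^{2k}\|\nu_j\|_{s_M}^2$. Lemma 1 for $\chi'$ and (21) give the following inequalities between quadratic forms in $(\nu_j)$:

$$K^{-3}E_2\le\|HV_2\|_{s_0}^2+\|V_2\|^2_{s_M^R},\qquad K^3E_1\ge\|HV_1\|_{s_0}^2+c\|V_2\|^2_{s_M}.$$

By (R1) and Lemma 2, the right side of (24) is at least $\Psi(K^{-3}E_2,K^3E_1;\mathcal S)-C\ell^{-d}$ for large $N$, with $C$ independent of $\lambda$, $E$ and $t$. The last value splits exactly into

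$$\sum_jv_j^2\,\Psi(K^{-3}s_M,K^3s_M;\mathcal S_{t_j}).$$

By (22), $\liminf\ell^d\Psi_N(v)\ge K^{-8}\int_Ev^2F(t)\,dx-C$. By Egorov's theorem, $E$ can exhaust $\{a>0\}$, and we can take $t\ge\lambda a/(Kv)$. The set $\{a=0\}$ contributes only a constant to $I(\lambda)$. This proves the lower bound in (19).

*Passing to the limit*

First take the reference problem with $|A_N\nu|=\|\nu\|_{s_1}$, $u^*\equiv N^{-d}$, $T=\sqrt N$ and $v=1$. Let $\psi_-$ and $\psi_+$ be the lower and upper limits of $T^{-d}\Psi_N(1)$. Since $\ell^d=\lambda^\gamma T^{-d}$, (19) reads

$$K^{-9}F(\lambda)-C\le\lambda^\gamma\psi_-\le\lambda^\gamma\psi_+\le K^9F(\lambda)+C.$$

Taking $\lambda=1$ shows that $\psi_+<\infty$. Letting $\lambda\to\infty$ gives $\psi_+\le K^{18}\psi_-$. It also gives $\psi_->0$, by part 4 of Lemma 3. As $K>1$ is arbitrary, $\psi_-=\psi_+=:\psi$. Consequently

$$K^{-9}\psi\lambda^\gamma-C\le F(\lambda)\le K^9\psi\lambda^\gamma+C.$$

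Insert this into (19) for the general problem and divide by $\lambda^\gamma$. Letting $\lambda\to\infty$ and then $K\to1$ gives (9). Q.E.D.

## APPENDIX B: PROOF OF THEOREM 3

Put $h=(\theta-\theta^*)/\sigma$ and extend it by zero outside the record. Let $\nu(t/N)=N^{r-1/2}\Delta^rh(t)$ for $-r\le t<N$. The constraint in (7) is $\nu\ge-u^*/\varepsilon$ for $0\le t<N-r$. The $r$ remaining sites at each end are free.

It suffices to prove (9) for the value $\mathbb E\max[v\langle g,h\rangle-|h|^2/2]$ with constant $v>0$. Indeed, the penalty in (7) telescopes and so contributes a term $\langle z,h\rangle$ with $|z|=O(1)$. The Jacobian of $y\mapsto\hat\theta$ is almost everywhere an orthogonal projector of rank $|S|+r$. The proof of Theorem 2 then applies with $w=1$.

Parseval's identity gives

$$|h|^2=\frac1{2\pi}\int_{|\xi|\le\pi N}|\mathcal F\nu(\xi)|^2\,|2N\sin(\xi/2N)|^{-2r}d\xi.\tag{25}$$

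This form satisfies (5) on the space of vectors $\nu$ that arise from some $h$. For the lower inequality, note that $\mathcal F\nu$ is $2\pi N$-periodic and that the weight in (25) is at least $|\xi|^{-2r}$. The periodization of $s_1/q$ is at most $K^{-1}|\xi|^{-2r}+CN^{-2r}/C_0$, which is smaller when $C_0$ is large. For the upper inequality, the Cauchy–Schwarz inequality shows that the frequencies $|\xi|\le\delta$ carry at most a fraction $\delta/\pi$ of $|h|^2$. At the other frequencies, the ratio of the weight in (25) to $s_1$ is bounded, and it tends to one on the band.

The lower bound of Appendix A holds unchanged. Its measures $W$ live on the constrained sites and annihilate polynomials of degree less than $r$. They therefore arise from sequences $h$ supported in the record.

The upper bound also holds, except for the boundedly many blocks in (20) that contain free sites. We show that each of them contributes at most $C(\log^2N+|\chi_jm_N|_1)$, which is $o(T)$ by (15). By (R1) and (R2), it is enough to treat $v=1$ with both weights equal to $s_M$.

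Work in block units, where the grid spacing is $\delta_N=1/(N\ell)$. Put the origin at the innermost free site. After a reflection if needed, the constrained sites of the block lie in $[\delta_N,2]$. The field $Z=Z_{s_M}$ is of class $C^{r-1}$, and the increments of $Z^{(r-1)}$ have variance at most $C|x-x'|$.

Let $\Pi$ be the polynomial of degree less than $r$ that interpolates $Z$ at the free sites of this end. For $k\ge-1$ with $2^{-k}\ge\delta_N$, put $Y_k=\sup_{[0,2^{-k}]}|Z-\Pi|$. By the divided difference formula, $Y_k$ is at most $C2^{-k(r-1)}$ times the oscillation of $Z^{(r-1)}$ on an interval of length $C2^{-k}$. Dudley's bound then gives $\mathbb EY_k^2\le C2^{-k(2r-1)}$.

Take $\zeta\in C_c^\infty$ equal to one on $[-2,2]$, and a nonnegative $\zeta_1\in C_c^\infty(0,\infty)$ equal to one on $[1/2,1]$. Define

$$\varphi(x)=\zeta(x)\Pi(x)+\sum_kY_k\,\zeta_1(2^kx).$$

Then $\varphi=Z$ at the free sites, and $\varphi\ge Z$ at the constrained sites of the block. Each of the $O(\log N)$ terms has bounded mean square norm $\|\cdot\|_{1/s_M}$. Hence $\mathbb E\|\varphi\|_{1/s_M}^2\le C\log^2N$. Also $\mathbb E\sup_{[-2,2]}|\varphi-Z|\le C$. For every feasible $\nu$,

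$$\langle Z,\chi_j\nu\rangle\le\|\varphi\|_{1/s_M}\|\chi_j\nu\|_{s_M}+|\chi_jm_N|_1\sup_{[-2,2]}|\varphi-Z|.$$

Subtracting $\|\chi_j\nu\|_{s_M}^2/2$, maximizing over $\nu$, and taking expectations gives the required bound. Q.E.D.
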